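# A Short Proof for De-Biased Sparse Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Seregina (2020) writes de-biased Lasso portfolio weights as a linear term plus a negligible remainder when returns have latent factors. Its proof relies on (1) imported results on principal components and nodewise regression, (2) a perturbation analysis of the Woodbury formula, and (3) a transfer of the nodewise optimality conditions from residuals to returns. We replace all three by two exact matrix identities and one elementary Lasso inequality. The argument needs no assumption on sample eigenvectors, and it lowers the sparsity factor in the remainder from $s_0\vee\bar s^2$ to $s_0+\bar s\sqrt{s_0}$. The original statement asks for suitable penalties without defining them. We give a definition, show when it can be met, and show that some such requirement is necessary.

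*Keywords*: De-biasing, Nodewise Regression, Approximate Factor Model, Sparse Portfolio

*JEL Classifications*: C13, C55, C58, G11

## 1 Introduction

Lasso estimates of portfolio weights are shrunk toward zero, which makes them unsuitable for inference. Seregina (2020) removes the bias with the correction of Zhang and Zhang (2014) and van de Geer et al. (2014). The correction requires a precision matrix, and common factors make that matrix dense. It is therefore estimated by removing principal components, running the nodewise regressions of Meinshausen and Bühlmann (2006) on the residuals, and restoring the factors through the Sherman–Morrison–Woodbury formula. Theorem 5 of that paper gives the asymptotic expansion of the resulting weights and their conditional distribution.

We know of no proof of this theorem other than the original one. It takes residual bounds from Fan et al. (2018) and nodewise bounds from Chang et al. (2018) and Caner and Kock (2018). It then perturbs the Woodbury formula to obtain an $\ell_1$ rate for the precision matrix, and uses that rate to control the estimated response. Finally, it asserts that the nodewise Karush–Kuhn–Tucker (KKT) inequality for the residuals carries over to the returns. This step is not immediate, because the Woodbury term enters the inequality.

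The closest related results concern other estimators. Fan et al. (2024) and Sun et al. (2024) de-bias directly with principal component residuals from independent data, so no Woodbury term arises. The latter use a leave-one-out construction and allow a denser idiosyncratic precision matrix than we do. Caner et al. (2023) combine nodewise regression with the Woodbury formula when factors are observed.

Our proof rests on one observation: the theorem involves the estimated precision matrix only through the return series of the portfolios formed by its rows. An exact identity shows that each series is a scaled nodewise residual plus a small term. The KKT inequality is then needed only for the residuals, where it holds by construction, and the Cauchy–Schwarz inequality handles the rest. A second identity, obtained from an oblique projection, removes the true factors from the analysis of the residuals.

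Several ingredients are standard. Lemma 1 is the basic Lasso argument, as in Bickel et al. (2009). Expanding the eigenvector equation follows Bai (2003) and Bai and Ng (2020), and starting from an entrywise covariance bound follows Fan et al. (2018). Residual error also enters the nodewise regressions as an approximation error in Sun et al. (2024). Bounding a bias by a product of two prediction errors is familiar from Belloni et al. (2014).

Sections 2 and 3 define the estimator and derive the first identity. Section 4 states the results and Section 5 concludes. The Appendix contains the proofs.

### Notation

For a matrix $M$, $M_j$ is its $j$-th column and $M_{-j}$ collects the others. We write $\|M\|_2$, $\|M\|_F$ and $\|M\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The largest $\ell_1$ norm of a column is $\|M\|_1$, and the largest Euclidean norm of a column is $\|M\|_{\rm col}$. We repeatedly use

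$$\|MN\|_{\rm col}\le\|M\|_{\rm col}\|N\|_1,\quad \|MN\|_{\max}\le\|M\|_{\max}\|N\|_1,\quad \|M'N\|_{\max}\le\|M\|_{\rm col}\|N\|_{\rm col}.$$

Positive constants $c,C$ may change between occurrences. "With probability tending to one" is abbreviated wp $\to1$.

## 2 Sparse De-Biased Portfolio

Let $R$ be the $T\times p$ matrix with rows $r_t'$ of excess returns, and let $\widehat\Sigma=R'R/T$. The theorem concerns the linear model

$$\widehat y=Rw+e, \tag{1}$$

in which the weight vector $w$ has $s_0$ nonzero entries. The Lasso and de-biased weights are

$$\widehat w\in\arg\min_v\ \|\widehat y-Rv\|_2^2/T+2\lambda\|v\|_1,\qquad \widehat w_{\rm DEBIASED}=\widehat w+\widehat\Theta R'(\widehat y-R\widehat w)/T,$$

with $\widehat\Theta$ defined in the next section. Substituting (1) gives $\sqrt T(\widehat w_{\rm DEBIASED}-w)=W+\Delta$, where

$$W=\widehat\Theta R'e/\sqrt T,\qquad \Delta=-\sqrt T(\widehat\Theta\widehat\Sigma-I)(\widehat w-w). \tag{2}$$

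It remains to bound $\Delta$ and to approximate $\widehat\Omega=\widehat\Theta\widehat\Sigma\widehat\Theta'$.

## 3 Factor Nodewise Regression

### 3.1 The Estimator

Returns follow $r_t=Bf_t+\varepsilon_t$ with a fixed number $K$ of latent factors and $\mathbb E[\varepsilon_t\varepsilon_t']=\Sigma_\varepsilon$. The factors are normalized so that $\Sigma=BB'+\Sigma_\varepsilon$. Let $\Theta=\Sigma^{-1}$ and $\Theta_\varepsilon=\Sigma_\varepsilon^{-1}$. Each column $\theta_j$ of $\Theta_\varepsilon$ has at most $\bar s$ nonzero off-diagonal entries, and we put $s=\bar s\vee1$.

We divide all data matrices by $\sqrt T$. Thus $X=R/\sqrt T=FB'+U$, where $U$ has rows $\varepsilon_t'/\sqrt T$, and $\widehat\Sigma=X'X$. Let $\widehat F$ hold the first $K$ left singular vectors of $X$. Set $\widehat B=X'\widehat F$ and $\widehat U=X-\widehat F\widehat B'$. If $\widehat\Lambda$ is the diagonal matrix of the $K$ largest eigenvalues of $\widehat\Sigma$, then

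$$\widehat F'\widehat F=I,\quad \widehat F'\widehat U=0,\quad \widehat U\widehat B=0,\quad \widehat B'\widehat B=\widehat\Lambda,\quad \widehat\Sigma\widehat B=\widehat B\widehat\Lambda. \tag{3}$$

For each $j$, let $\widehat\gamma_j$ minimize $\|\widehat U_j-\widehat U_{-j}\gamma\|_2^2+2\lambda_j\|\gamma\|_1$, and define

$$\widehat\eta_j=\widehat U_j-\widehat U_{-j}\widehat\gamma_j,\qquad \widehat\tau_j^2=\|\widehat\eta_j\|_2^2+\lambda_j\|\widehat\gamma_j\|_1 .$$

The $j$-th row $\widehat\theta_j'$ of $\widehat\Theta_\varepsilon$ has $1/\widehat\tau_j^2$ in position $j$ and $-\widehat\gamma_j/\widehat\tau_j^2$ elsewhere. Algorithm 3 of Seregina (2020) returns

$$\widehat\Theta=\widehat\Theta_\varepsilon-L\widehat B'\widehat\Theta_\varepsilon,\qquad L=\widehat\Theta_\varepsilon\widehat BM^{-1},\qquad M=I_K+\widehat B'\widehat\Theta_\varepsilon\widehat B .$$

### 3.2 An Exact Identity

Let $\widehat Z=\widehat U\widehat\Theta_\varepsilon'$, whose columns are the scaled residuals $\widehat\eta_j/\widehat\tau_j^2$. We have $\widehat\Theta\widehat B=LM-L(M-I_K)=L$ and $\widehat U\widehat\Theta'=\widehat Z-\widehat Z\widehat BL'$. Since $X=\widehat F\widehat B'+\widehat U$, it follows that

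$$X\widehat\Theta'=\widehat Z+(\widehat F-\widehat Z\widehat B)L'. \tag{4}$$

The last term is the whole effect of the Woodbury step. We will show that it is small, so it never has to be compared with a population counterpart.

## 4 Asymptotic Properties

### 4.1 Assumptions

Let $p,T\to\infty$ with $\omega_T=\sqrt{\log p/T}+1/\sqrt p\to0$.

**(A.1)** $\Lambda_{\min}(\Sigma)\ge c$ and $\|\Sigma_\varepsilon\|_2\le C$.

**(A.2)** $\Lambda_{\min}(B'B)\ge cp$.

**(B.1)** $\|\widehat\Sigma-\Sigma\|_{\max}=O_P(\sqrt{\log p/T})$.

**(C.1)** $\|B\|_{\max}\le C$ and $\max_j\|\theta_j\|_2\le C$.

These come from the original theorem. In (A.1) we have written out the eigenvalue bounds in Assumption 2.1 and Theorem 2.1 of Fan et al. (2018), whose setting Seregina (2020) adopts. We do not need distinct spiked eigenvalues, or the original conditions (B.2) and (B.3) on sample eigenvalues and eigenvectors.

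The original theorem also requires a suitable choice of penalties of order $\omega_T$. We give this its usual meaning: each penalty dominates the noise of its regression. Define

$$\nu_e=\|R'e/T\|_\infty,\qquad \nu_\varepsilon=\|\Theta_\varepsilon U'U-I\|_{\max}.$$

**(D.1)** (Suitable penalties) The penalties are positive, possibly random, and $\lambda\vee\max_j\lambda_j=O_P(\omega_T)$. Moreover, wp $\to1$,
$$\lambda\ge2\nu_e,\qquad \min_j\lambda_j\ge C_0(\nu_\varepsilon+\omega_T).$$

Here $C_0$ is a sufficiently large constant, depending only on $K$ and the constants in (A.1), (A.2) and (C.1). The original proof quotes a noise bound of this kind from van de Geer et al. (2014) and Chang et al. (2018) and applies it to estimated residuals. Our $\nu_\varepsilon$ involves only the true errors, and we prove the passage to estimated residuals.

### 4.2 De-Biased Portfolio Weights

**Theorem 1.** *Assume (A.1), (A.2), (B.1), (C.1), (D.1) and $(s_0\vee s)\omega_T\to0$. Then $\widehat\Theta$ is well defined wp $\to1$, and $\sqrt T(\widehat w_{\rm DEBIASED}-w)=W+\Delta$ with $W=\widehat\Theta R'e/\sqrt T$ and*

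$$\|\Delta\|_\infty=O_P\Big((s_0+s\sqrt{s_0})\big(\log p/\sqrt T+\sqrt T/p\big)\Big).$$

*Moreover, $\|\widehat\Omega-\Theta\|_{\max}=O_P(s\omega_T)=o_P(1)$. If $e\mid R\sim\mathcal N(0,\sigma_e^2I)$, then $W\mid R\sim\mathcal N_p(0,\sigma_e^2\widehat\Omega)$.*

This contains Theorem 5 of Seregina (2020), in which the entrywise matrix norm is written $\|\cdot\|_\infty$. The sparsity condition there is

$$(s_0\vee\bar s^2)\big(\log p/\sqrt T+\sqrt T/p\big)\to0. \tag{5}$$

It implies ours because $\omega_T\le\sqrt T\omega_T^2\le2(\log p/\sqrt T+\sqrt T/p)$. Since $s_0+s\sqrt{s_0}\le2(s_0\vee\bar s^2)$, the original rate follows, and $\|\Delta\|_\infty=o_P(1)$ under (5). For bounded $s_0$ and $p\ge T$, our bound vanishes when $\bar s=o(\sqrt T/\log p)$, whereas (5) requires this of $\bar s^2$.

Two points of interpretation deserve mention. First, the stated law of $W$ requires $\widehat\Sigma=R'R/T$, as in the original derivation, and Gaussianity of $e$ conditional on $R$. Second, both theorems are statements about model (1). If the response is computed from $R$ alone, then $e$ is degenerate given $R$ and the Gaussian clause does not apply, but the bounds still hold under (D.1). In particular, estimating a constant target multiplies the response by a random scalar. The proof uses only the support size of $w$, so it also applies with $w$ and $e$ rescaled by that scalar.

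### 4.3 Existence of Suitable Penalties

The next two results are not used in proving Theorem 1. They describe the scope of (D.1).

**Theorem 2.** *Assume (A.1), (A.2), (B.1), (C.1) and $\log p=o(\sqrt T)$.*

*(a) If, given $R$, the vector $e$ is centered and sub-Gaussian with bounded parameter, then $\nu_e\le C\omega_T$ wp $\to1$.*

*(b) Let $\varepsilon_t=\zeta_tg_t$, where $\zeta_t$ is a scalar function of $\varepsilon_t$ with $\mathbb E\zeta_t^{10}\le C$, and $g_t$ is a sub-Gaussian vector with bounded parameter. If the $\beta$-mixing coefficients of $\{\varepsilon_t\}$ satisfy $\beta_k\le C\exp(-ck^c)$, then $\nu_\varepsilon\le C\omega_T$ wp $\to1$.*

*(c) If $\|\Theta_\varepsilon\|_1=O(1)$, then $\nu_\varepsilon=O_P(\omega_T)$ without any tail or mixing condition.*

Under (a) and (b), all sufficiently large constant multiples of $\omega_T$ are suitable. Part (b) covers sub-Gaussian errors and elliptical errors with ten moments. Its mixing rate is Condition 3 of Chang et al. (2018), on which the original proof draws. Other error laws are covered by Theorem 1 whenever (D.1) holds.

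The printed assumptions of Seregina (2020) ask only that $\beta_k\to0$. If this is required for each $T$ separately, it is not enough.

**Theorem 3.** *There is a sequence of sub-Gaussian one-factor models, each $\beta$-mixing and satisfying the other printed assumptions of Theorem 5 of Seregina (2020), with the following property. If $\lambda_j=a\omega_T$ for any sufficiently large constant $a$, then $\widehat\Omega_{11}\to3/2$ in probability, while $\Theta_{11}=4/3$.*

## 5 Conclusion

De-biasing with the factor nodewise estimator is close to de-biasing with the nodewise residuals themselves, and identity (4) gives the difference exactly. The expansion of the weights therefore needs neither a convergence rate for $\widehat\Theta$ nor a KKT inequality for the returns. The shorter argument also allows a denser idiosyncratic precision matrix.

## Appendix

Sections A.1 and A.2 contain the whole proof of Theorem 1. We write $\omega=\omega_T$. Inequalities between random quantities hold wp $\to1$, and all bounds are uniform in $j$. Put $Z=U\Theta_\varepsilon$, so that $\nu_\varepsilon=\|Z'U-I\|_{\max}$. The assumptions and (3) give

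$$\|\Theta_\varepsilon\|_2\le\|\Theta_\varepsilon\|_1\le C\sqrt s,\qquad \|\widehat Uv\|_2\le\|Xv\|_2\ \text{ for all } v,\qquad \|\widehat U\|_{\rm col}\le\|X\|_{\rm col}\le C. \tag{6}$$

### A.1 Lemmas for Theorem 1

**Lemma 1.** *Let $y=H\beta+\xi+\rho$, where $\beta$ has at most $k$ nonzero entries. Suppose that $\lambda>0$, $\|H'\xi\|_\infty\le\lambda/2$, and*

$$\sqrt k\|v\|_2\le\kappa\sqrt k\|Hv\|_2+\|v\|_1/8\quad\text{for all }v. \tag{7}$$

*If $\beta+\delta$ minimizes $\|y-Hb\|_2^2+2\lambda\|b\|_1$ over $b$, then $\|H\delta\|_2\le r$ and $\|\delta\|_1\le2r^2/\lambda$, where $r=2\|\rho\|_2+4\kappa\lambda\sqrt k$.*

*Proof.* Let $S$ be the support of $\beta$. Then $\|\beta\|_1-\|\beta+\delta\|_1\le2\|\delta_S\|_1-\|\delta\|_1$ and $2\xi'H\delta\le\lambda\|\delta\|_1$. Comparing the objective at $\beta+\delta$ and at $\beta$ gives

$$\|H\delta\|_2^2+\lambda\|\delta\|_1\le2\|\rho\|_2\|H\delta\|_2+4\lambda\sqrt k\|\delta\|_2\le r\|H\delta\|_2+\lambda\|\delta\|_1/2 .$$

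Both claims follow. ∎

**Lemma 2.** *Under (A.1), (A.2), (B.1) and (C.1):*

*(a) There are matrices $D$ and $J$ with $\|D\|_{\max}=O_P(\omega)$ and $\|J\|_{\max}\le C/p$ such that*

$$\widehat U=(U-\widehat FD')(I-J). \tag{8}$$

*(b) $\|\widehat U-U\|_{\rm col}=O_P(\omega)$ and $\|Z\widehat B\|_{\rm col}=O_P(p\sqrt s\,\omega)$.*

*(c) Uniformly in $v$, $\|v\|_2^2\le C\|\widehat Uv\|_2^2+O_P(\omega)\|v\|_1^2$. Hence, if $k\omega\to0$, (7) holds with $\kappa=C$ for $X$ and for every $\widehat U_{-j}$.*

*Proof.* (a) Let $N=\widehat\Sigma-BB'=\Sigma_\varepsilon+(\widehat\Sigma-\Sigma)$. Then $\|N\|_{\rm col}=O_P(\sqrt p\,\omega)$, so $\|N\|_2=o_P(p)$. By Weyl's inequality the diagonal entries of $\widehat\Lambda$ lie in $[cp,Cp]$, and therefore $\|\widehat B\widehat\Lambda^{-1}\|_2\le C/\sqrt p$. The last equation in (3) reads

$$\widehat B=BG+D,\qquad G=B'\widehat B\widehat\Lambda^{-1},\qquad D=N\widehat B\widehat\Lambda^{-1}.$$

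Thus $\|G\|_2\le C$, $\|D\|_{\max}=O_P(\omega)$ and $\|\widehat B\|_{\max}\le C$.

Since $\widehat B'BG=\widehat\Lambda-\widehat B'D=\widehat\Lambda+o_P(p)$, the matrix $B'\widehat B$ has an inverse of norm at most $C/p$. Define the oblique projection $J=\widehat B(B'\widehat B)^{-1}B'$. It satisfies $\|J\|_{\max}\le C/p$, $B'(I-J)=0$ and $\widehat UJ=0$. Multiplying

$$\widehat U=(F-\widehat FG')B'+U-\widehat FD'$$

on the right by $I-J$ gives (8). Note that $\|I-J\|_1\le C$.

(b) Let $Y$ be $U$ or $Z$, so that $Q=\mathbb E[Y'Y]$ is $\Sigma_\varepsilon$ or $\Theta_\varepsilon$. Both $\|YB\|_F^2$ and $\|Y\|_F^2$ have expectation at most $Cp\|Q\|_2$. Markov's inequality gives

$$\|Y\widehat B\|_F\le C\|YB\|_F+\|Y\|_F\|D\|_F=O_P\big(p\,\omega\|Q\|_2^{1/2}\big).$$

Taking $Y=Z$ proves the second claim. Taking $Y=U$ gives $\|UJ\|_{\rm col}=O_P(\omega)$. The first claim follows because $\widehat U-U=-UJ-\widehat FD'(I-J)$.

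(c) The orthogonal projection $P=\widehat B\widehat\Lambda^{-1}\widehat B'$ has $\|P\|_{\max}\le C/p$, and $\widehat U=X(I-P)$. For $u=(I-P)v$ we have $\|u\|_1\le C\|v\|_1$ and

$$c\|u\|_2^2\le u'\Sigma u\le\|\widehat Uv\|_2^2+\|\widehat\Sigma-\Sigma\|_{\max}\|u\|_1^2 .$$

Also $\|v\|_2^2-\|u\|_2^2=v'Pv\le C\|v\|_1^2/p$. This proves the inequality, and (7) follows with (6). ∎

**Lemma 3.** *Under the assumptions of Theorem 1:*

*(a) $\|Z'Z-\Theta_\varepsilon\|_{\max}=O_P(\sqrt s\,\omega)$, and hence $\|Z\|_{\rm col}=O_P(1)$.*

*(b) $\max_j\|\widehat\theta_j-\theta_j\|_1=O_P(s\omega)$, $\ \|\widehat Z-Z\|_{\rm col}=O_P(\sqrt s\,\omega)$, and $\|\widehat Z'\widehat U-I\|_{\max}=O_P(\omega)$.*

*Proof.* (a) Write $Z'Z-\Theta_\varepsilon=(Z'U-I)\Theta_\varepsilon$, and note that (D.1) implies $\nu_\varepsilon=O_P(\omega)$.

(b) Let $V=(\widehat U-U)\Theta_\varepsilon$. Then $\widehat U\Theta_\varepsilon=Z+V$, and $\|V\|_{\rm col}=O_P(\sqrt s\,\omega)$ by Lemma 2(b). By (3), $\widehat F'Z=-\widehat F'V$, so $\|\widehat F'Z\|_{\max}=o_P(1)$. Identity (8) now gives

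$$\|Z'\widehat U-I\|_{\max}=\big\|(Z'U-I-Z'\widehat FD')(I-J)-J\big\|_{\max}\le C(\nu_\varepsilon+\omega). \tag{9}$$

Put $\tau_j^2=1/(\Theta_\varepsilon)_{jj}$, which lies in $[c,C]$. The vector $\tau_j^2\theta_j$ has $1$ in position $j$. Calling its other entries $-\gamma_j$, we obtain

$$\widehat U_j=\widehat U_{-j}\gamma_j+\tau_j^2Z_j+\tau_j^2V_j .$$

Apply Lemma 1 with $k=s$, $\xi=\tau_j^2Z_j$ and $\rho=\tau_j^2V_j$. Its hypotheses follow from (9), (D.1) and Lemma 2(c). It yields

$$\|\widehat\gamma_j-\gamma_j\|_1=O_P(s\omega),\qquad \|\widehat\eta_j-\tau_j^2Z_j\|_2=O_P(\sqrt s\,\omega). \tag{10}$$

The KKT conditions give $\|\widehat U_{-j}'\widehat\eta_j\|_\infty\le\lambda_j$ and $\widehat\gamma_j'\widehat U_{-j}'\widehat\eta_j=\lambda_j\|\widehat\gamma_j\|_1$. Hence $\widehat\tau_j^2=\widehat U_j'\widehat\eta_j$, and by (9) and (10),

$$\widehat\tau_j^2-\tau_j^2=\widehat U_j'(\widehat\eta_j-\tau_j^2Z_j)+\tau_j^2(\widehat U_j'Z_j-1)=O_P(\sqrt s\,\omega).$$

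Dividing (10) by $\widehat\tau_j^2$, and using $\|\gamma_j\|_1\le C\sqrt s$ and part (a), gives the first two claims. Finally, $\widehat Z'\widehat U$ has unit diagonal, and its other entries are at most $\max_j\lambda_j/\widehat\tau_j^2=O_P(\omega)$ in absolute value. ∎

### A.2 Proof of Theorem 1

We first bound the last term of (4). By (A.1), $\Lambda_{\min}(\widehat B'\Theta_\varepsilon\widehat B)\ge cp$. By Lemma 3(b) and $\|\widehat B\|_{\max}\le C$,

$$\|\widehat B'(\widehat\Theta_\varepsilon-\Theta_\varepsilon)\widehat B\|_2=O_P(ps\omega)=o_P(p),\qquad \|\widehat\Theta_\varepsilon\widehat B\|_{\max}=O_P(\sqrt s).$$

Hence $M$ is invertible, $\|M^{-1}\|_2\le C/p$, and $\|L'\|_1=O_P(\sqrt s/p)$. Lemmas 2(b) and 3(b) also give

$$\|\widehat F-\widehat Z\widehat B\|_{\rm col}\le1+\|Z\widehat B\|_{\rm col}+\|\widehat Z-Z\|_{\rm col}\|\widehat B\|_1=O_P(p\sqrt s\,\omega).$$

Multiplying the two bounds,

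$$\|X\widehat\Theta'-\widehat Z\|_{\rm col}=O_P(s\omega). \tag{11}$$

Next let $\delta=\widehat w-w$. Lemma 1 with $H=X$, $\xi=e/\sqrt T$ and $\rho=0$ gives $\|\delta\|_1=O_P(s_0\omega)$ and $\|X\delta\|_2=O_P(\sqrt{s_0}\,\omega)$. Since $\widehat Z'X=\widehat Z'\widehat U$ by (3),

$$(\widehat\Theta\widehat\Sigma-I)\delta=(\widehat Z'\widehat U-I)\delta+(X\widehat\Theta'-\widehat Z)'X\delta .$$

In the maximum norm, the first term is $O_P(s_0\omega^2)$ by Lemma 3(b), and the second is $O_P(s\sqrt{s_0}\,\omega^2)$ by (11). In view of (2), this is the bound on $\Delta$.

The matrix $\widehat\Omega$ is the Gram matrix of $X\widehat\Theta'$, whose columns are within $O_P(s\omega)$ of those of $Z$. Lemma 3(a) therefore gives $\|\widehat\Omega-\Theta_\varepsilon\|_{\max}=O_P(s\omega)$. Moreover,

$$\Theta_\varepsilon-\Theta=\Theta_\varepsilon B(I_K+B'\Theta_\varepsilon B)^{-1}B'\Theta_\varepsilon$$

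has entries of size at most $Cs/p\le Cs\omega$. This proves the bound on $\widehat\Omega-\Theta$.

Finally, $\widehat\Theta$ is computed from $R$ (random nodewise penalties being functions of $R$). Given $R$, the vector $W=\widehat\Theta X'e$ is a fixed linear image of $e$, and its law follows. ∎

### A.3 Proof of Theorem 2

(a) By (6), each entry of $R'e/T$ is conditionally sub-Gaussian with parameter at most $C/\sqrt T$. Take a union bound.

(b) We use two classical facts.

- If $x$ and $y$ have $\beta$-mixing coefficient $\beta$, then $|\mathrm{Cov}(x,y)|\le C(\beta\,\mathbb E|x|^3\,\mathbb E|y|^3)^{1/3}$ (Davydov, 1968).
- If each of $n$ random vectors has coefficient at most $\beta$ with its predecessors, they can be coupled to independent vectors with the same marginal laws, with failure probability at most $n\beta$ (Berbee, 1979).

Fix $j,k$ and let $x_t=(\theta_j'\varepsilon_t)\varepsilon_{kt}$. Its mean is $1\{j=k\}$, and $\mathbb E|x_t|^3\le C$ by Hölder's inequality. Replace $x_t$ by $x_t1\{|\zeta_t|\le T^{1/9}\}$. Since $\Pr(|\zeta_t|>T^{1/9})\le CT^{-10/9}$, wp $\to1$ this changes no term for any $j,k$. It changes each mean by $O(T^{-5/9})=o(\omega)$.

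Divide the dates into blocks of length $q=\lceil T^{1/72}\rceil$. As $T\beta_q\to0$, we may treat the odd blocks of $\{\varepsilon_t\}$ as independent, and likewise the even blocks. A centered block sum $Y$ has $\mathbb EY^2\le Cq$ by Davydov's inequality. It also satisfies $\mathbb E\exp(|Y|/b)\le2$ with $b=CqT^{2/9}$.

For $u=\sqrt{\log p/T}$ we have $ub=O(T^{-1/72})$. Splitting at $|Y|=1/u$ gives

$$\mathbb E\exp(\pm uY)\le1+u^2\,\mathbb E\big[Y^2\exp(u|Y|)\big]\le1+Cu^2\big(q+b^2\exp(-1/(2ub))\big)\le\exp(Cqu^2).$$

By Markov's inequality, the sum over either family of blocks exceeds $aTu$ in absolute value with probability at most $2p^{C-a}$. Choose $a>C+2$ and sum over the $p^2$ pairs $(j,k)$.

(c) Use the notation of Lemma 2. From $\widehat U'\widehat U=\widehat\Sigma-\widehat B\widehat B'$, $\widehat UJ=0$ and $B'(I-J)=0$, we obtain

$$\widehat U'\widehat U=(I-J)'(N-DD')(I-J).$$

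Since $\|I-J\|_1\le C$ and $\|J\|_{\rm col}\le C/\sqrt p$, this is entrywise within $O_P(\omega)$ of $\Sigma_\varepsilon$. By Lemma 2(b), so is $U'U$. Multiplying by $\Theta_\varepsilon$ proves the claim. ∎

### A.4 Proof of Theorem 3

Let $p=2T$, $s=\lceil\log T\rceil$ and $m=\lceil T/\log^2T\rceil$. In $\mathbb R^T$, let $d,u,v$ be unit vectors that are constant on disjoint supports of sizes $1,s,m$, with $d$ the first coordinate vector. Define

$$\Sigma_\pm=I+\tfrac12(du'+ud')\pm\tfrac12(uv'+vu'),\qquad \Sigma_0=\tfrac12(\Sigma_++\Sigma_-).$$

All eigenvalues lie within $1/\sqrt2$ of $1$. Inverting on the span of $d,u,v$ gives $(\Sigma_\pm^{-1})_{11}=3/2$ and $(\Sigma_0^{-1})_{11}=4/3$.

Draw a fair sign for dates $1,\dots,T$, and redraw it independently every $T$ dates. Split the assets into two halves and toss a fair coin at each date.

- On heads, the first half of $r_t$ is $\mathcal N(0,2\Sigma_\pm)$, and the second half and the factor are zero.
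- On tails, the first half is zero and the second is $\iota f_t+g_t$. Here $\iota$ is the vector of ones, $f_t\sim\mathcal N(0,2)$ and $g_t\sim\mathcal N(0,2I)$.

Given the signs, all draws are independent. This is a sub-Gaussian factor model with $B=(0',\iota')'$, $\Sigma_\varepsilon=\mathrm{diag}(\Sigma_0,I)$, $\bar s=s$ and $\Theta_{11}=4/3$. Its mixing coefficients vanish for $k\ge T$, and (5) holds for bounded $s_0$.

Given the sign, the sample is i.i.d. and $\|\Sigma_\pm-\Sigma_0\|_{\max}\le\sqrt{\log T/T}$, so Bernstein's inequality gives (B.1). The matrix $\widehat\Sigma$ is exactly block diagonal, and wp $\to1$ its leading eigenvector $h$ lies in the second block. Within that block,

$$(\widehat\Lambda-1)h=(\iota'h)\iota+(\widehat\Sigma-\Sigma)h.$$

Weyl's inequality and this equation give the original (B.2) and (B.3): the eigenvalue has relative error $O_P(\sqrt{\log p/T})$, and the eigenvector has entrywise error $O_P(\sqrt{\log p/(Tp)})$.

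The nodewise regressions separate across the two blocks. Theorems 1 and 2(b), applied to the second block alone, show that $M$ is invertible wp $\to1$. Neither principal components nor the Woodbury term affects the first block. That block of $\widehat\Omega$ is thus the ordinary nodewise variance estimator for $n$ independent $\mathcal N(0,\Sigma_\pm)$ vectors, where $n$ is the number of heads, with its value and penalties rescaled by $T/(2n)\to1$.

Theorem 2.2 of van de Geer et al. (2014) states that this estimator is entrywise consistent for the precision matrix. It requires i.i.d. Gaussian rows, bounded variances, eigenvalues bounded away from zero, precision row sparsity $o(n/\log p)$, and penalties that are a sufficiently large multiple of $\sqrt{\log p/n}$. Here the row sparsity is at most $s+m=o(T/\log T)$, so the theorem applies given the sign and the coins. Hence $\widehat\Omega_{11}\to3/2$ in probability. ∎
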